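# Online Rounding Beyond the Harmonic Bound: The Optimal Opening Ratio Is ln r + o(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric rounding turns a fractional assignment of cities to hubs into an integral one. If every hub is fractionally used by at most $r$ cities, it opens each hub with probability at most $H_r=\ln r+\gamma+o(1)$ times its fractional value, where $\gamma=0.577\ldots$ is Euler's constant. It can be run while the cities arrive. We determine, up to an additive $o(1)$, how far this ratio can be lowered by online roundings that know $r$ and face an oblivious adversary.

We first prove the lower bound $g_r\ge\ln(r+1)$, where $g_0=0$ and $g_{k+1}=g_k+e^{-g_k}$. For every fixed $r$, this bound is exact in the limit where the overlaps between assignment vectors vanish.

We then give an online rounding with ratio $\ln r+o(1)$ for arbitrary overlaps. It retains the connection and interhub guarantees of the geometric rounding up to a factor $1+o(1)$. Thus the largest possible improvement tends to $\gamma$.

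## 1. Introduction

A rounding scheme is most useful when it bounds every term of the objective separately, since one analysis then serves many problems. The geometric rounding [8] is such a scheme. It is closely related to the rounding of Kleinberg and Tardos [12] and is also known as rounding by exponential clocks [5].

Suppose that city $i$ is assigned to hub $s$ to the extent $x_{i,s}$. Let $y_s=\max_i x_{i,s}$ and $C_s=\{i:x_{i,s}>0\}$. Theorem 8 of [8] states that the geometric rounding opens $s$ with probability at most $y_s\ln|C_s|$. Its proof arrives at the harmonic number $H_{|C_s|}$ and then bounds it by $\ln|C_s|$, an inequality that goes the wrong way. The correct ratio is the harmonic number. This does not affect the $O(\log n)$ guarantees in [8] for set cover, non-metric uncapacitated facility location (UFLP) and hub location with uniform interhub distances. It does leave a question: can a different rounding deliver the logarithm that was stated?

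We ask this for roundings that, like the geometric rounding, assign each city without seeing the later ones. For set cover this is online rounding under element arrivals; see Buchbinder, Chen and Naor [4] and Byrka and Shin [6]. With $r=\max_s|C_s|$, the best online ratio we know of is $H_r$, the bound of Lovász [14] and Chvátal [7] for the offline problem. The offline algorithms of Hassin and Levin [10] and of Gupta, Lee and Li [9] improve it by $o(1)$ for weighted instances.

On the negative side, Ma [15] shows that the logarithmic order is necessary for correlated rounding, and Trevisan [16] proves that set cover is hard to approximate within $\ln r-O(\ln\ln r)$. These results leave an unbounded additive gap below $H_r$.

We close this gap for online rounding. Define

$$g_0=0,\qquad g_{k+1}=g_k+e^{-g_k}.$$

We prove three results.

1. Every online rounding has opening ratio at least $g_r\ge\ln(r+1)$, whatever its running time. So no online rounding attains the bound stated in [8] exactly, for any $r$.

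2. The ratio $g_r$ is approached as the overlaps between cities tend to zero. For $r=2,3,4$ it equals $1.367\ldots$, $1.622\ldots$, $1.819\ldots$, against $H_r=1.5$, $1.833\ldots$, $2.083\ldots$.

3. Given $r$, an efficient online rounding achieves $\ln r+o(1)$ with no assumption on overlaps. This is our main result. Roundings without memory cannot beat $H_r$, so memory is asymptotically worth exactly Euler's constant.

The upper bounds use two ideas from online edge coloring. From Blikstad, Svensson, Vintan and Wajc [2] we take the idea of normalizing decisions along the realized history, so that martingales replace an analysis of long-range correlations. Thinning an instance to make it locally sparse was used by Kulkarni et al. [13]. In our setting thinning does not remove large overlaps, because overlapping cities tend to survive together. We handle them by thinning to a randomly chosen scale.

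Section 2 defines the model and proves the lower bounds. Section 3 introduces the basic procedure and treats small overlaps. Section 4 treats general instances, and Section 5 lists open questions.

## 2. Online rounding and its limits

An instance consists of a finite set $\mathcal H$ of hubs and a sequence of cities $1,\dots,n$. City $i$ comes with a probability vector $x_i=(x_{i,s})_{s\in\mathcal H}$. The instance has *rank* $r$ if $|C_s|\le r$ for every $s$. The *overlap* of cities $i$ and $j$ is

$$\rho_{ij}=\sum_s\min\{x_{i,s},x_{j,s}\}.$$

An *online rounding* is told $r$. On seeing $x_i$, it must irrevocably assign city $i$ to a hub $s$ with $x_{i,s}>0$. The instance is fixed before any random choice is made. A hub is *open* if it receives a city. The rounding has *opening ratio* $\alpha$ on a class of instances if $P(s\text{ is open})\le\alpha y_s$ for every instance in the class and every hub $s$.

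In set cover, cities are elements and hubs are sets. One obtains $x_i$ by normalizing the fractional values of the sets that contain $i$.

**Lemma 1.** *For every $k\ge0$, we have $k+1\le e^{g_k}\le k+1+H_k$. In particular, $g_r=\ln r+o(1)$.*

*Proof.* Put $w_k=e^{g_k}$, so that $w_0=1$ and $w_{k+1}=w_ke^{1/w_k}$. Since $1+z\le e^z\le1+z+z^2$ on $[0,1]$, we get $w_k+1\le w_{k+1}\le w_k+1+1/w_k$. Both bounds follow by induction. ∎

**Theorem 2.** *Let $r\ge1$ and $\eta,\varepsilon>0$. For every online rounding there is an instance of rank $r$, with $\rho_{ij}\le\eta$ for all $i\ne j$, on which the expected number of open hubs is at least $(g_r-\varepsilon)\sum_sy_s$.*

*Proof.* Take $m$ hubs and a divisor $d$ of $m$. The cities arrive in $r$ rounds. In each round, independently, partition the hubs uniformly at random into blocks of size $d$. Each block becomes a city with value $1/d$ on its hubs. The instance has rank $r$, and $\sum_sy_s=m/d$.

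Let $h_k$ be $d$ times the expected fraction of open hubs after $k$ rounds. Suppose that a fraction $h/d$ is open when a round begins. Comparing with sampling with replacement, a given block contains none of these hubs with probability at least

$$(1-h/d)^d-\frac{d^2}m\ \ge\ e^{-h}\Big(1-\frac{h^2}d\Big)-\frac{d^2}m\ \ge\ e^{-h}-\frac1d-\frac{d^2}m.$$

The blocks are disjoint, so each such block forces a different new hub to open. Jensen's inequality gives

$$h_{k+1}\ge h_k+e^{-h_k}-1/d-d^2/m.$$

The map $h\mapsto h+e^{-h}$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Hence $h_r\ge g_r-r(1/d+d^2/m)$.

Fix $d\ge\max\{2/\eta,2r/\varepsilon\}$ and let $m\to\infty$. The probability that some two cities share three hubs is $O(r^2d^4/m)$. These instances contribute $o(1)$ to $h_r$, and all other instances have overlaps at most $2/d$. One of the latter therefore satisfies the claim. ∎

### 2.1 Roundings without memory

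A rounding is *memoryless* if the hub of city $i$ is a function of $x_i$ and a random seed shared by all cities. The geometric rounding is memoryless. For comparison, we record that it is optimal in this class. The proof adapts the extremal argument of Bavarian et al. [1] for correlated sampling.

**Proposition 3.** *Every memoryless rounding has opening ratio at least $H_r$ on instances of rank $r$.*

*Proof.* Consider cities that are uniform on $d$ out of $m$ hubs, and fix the seed. Among all such cities containing $s$, let $q_s$ be the fraction assigned to $s$. Any $j$ hubs receive only cities that meet them. So $(q_s)$ is majorized by the vector

$$q^*_l=\binom{m-l}{d-1}\Big/\binom{m-1}{d-1},\qquad 1\le l\le m,$$

which arises when each city takes its lowest-numbered hub.

Choose $s$ uniformly, and then choose $r$ independent uniform cities containing $s$. Hub $s$ opens with probability $\frac1m\sum_s\psi(q_s)$, where $\psi(q)=1-(1-q)^r$. Since $\psi$ is concave, this is at least $\frac1m\sum_l\psi(q_l^*)$. Average over the seed, divide by $y_s=1/d$, and let $m\to\infty$. The ratio is at least $\int_0^d\psi((1-v/d)^{d-1})\,dv$. As $d\to\infty$, Fatou's lemma gives the bound $\int_0^\infty\psi(e^{-v})\,dv=H_r$. ∎

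## 3. Rounding with small overlaps

We use the threshold picture of [12]. Let $\Omega=\mathcal H\times(0,1]$, with length measure $\mu$, and represent city $i$ by

$$A_i=\{(s,z):z\le x_{i,s}\}.$$

Then $\mu(A_i)=1$, $\mu(A_i\cap A_j)=\rho_{ij}$ and $\mu(A_i\triangle A_j)=\|x_i-x_j\|_1$. Every point of $\Omega$ lies in at most $r$ of these sets.

Our roundings place random points in $\Omega$ and assign city $i$ to the hub of a point in $A_i$. The points have *intensity at most* $f$ if their expected number in each measurable set $B$ is at most $\int_Bf\,d\mu$. Hub $s$ can open only if a point falls in $\{s\}\times(0,y_s]$. Thus intensity at most $\alpha$ implies opening ratio $\alpha$. By a *Poisson process on* $\Omega$ we mean one in which points fall in each set $B$ at rate $\mu(B)$ per unit of time.

The proof of Theorem 2 suggests placing a point only when a city is uncovered. However, the probability of that event depends on arbitrarily long chains of earlier decisions. We replace it by a larger event whose probability can be prescribed.

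The following procedure works on any finite measure space and has a parameter $F\ge0$. Sets $A_i$ of measure 1 arrive one at a time. Each comes with a number $p_i\in(0,1]$ and a probability density $\varphi_i$ that vanishes outside $A_i$. These inputs must not depend on the random choices of the procedure. Write $\theta_i=-\ln p_i$ and $\varphi_i(B)=\int_B\varphi_i\,d\mu$. The procedure keeps an internal clock.

**Algorithm: The exposure procedure.**

1. Run a Poisson process for an *initial period* of length $F$. Call its points the *initial points*.

2. When $A_i$ arrives, let $u_i$ be the current clock time. Compute the *exposure* $\Lambda_i(u)$ for $0\le u\le u_i$. It starts at 0, grows at rate 1 in the initial period, and grows at rate $\varphi_j(A_i)$ in the period of an earlier city $j$. Let $\sigma_i$ be the first time at which it equals $\theta_i$, or $u_i$ if there is no such time.

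3. If no point fell in $A_i$ during $[0,\sigma_i]$, city $i$ *draws*. The clock advances by an independent unit exponential $\xi_i$; this is the period of city $i$. At its end, one point is placed independently with density $\varphi_i$.

After step 3 the set $A_i$ always contains a point. A city may draw although it is already covered.

**Lemma 4.** *Let $D\ge1$ and $\eta,\varepsilon>0$. Suppose that every point lies in at most $D$ of the sets, that $F\le D$, and that $\varphi_i\le D$ for all $i$. Suppose also that for every $i$,*

$$F+\sum_{j<i:\ \mu(A_i\cap A_j)\le\eta}p_j\varphi_j(A_i)\ \ge\ \theta_i+\varepsilon.\tag{1}$$

*Then the drawn points have intensity at most $\sum_ip_i\varphi_i+6D^8\eta/\varepsilon^2$.*

*Proof.* The periods of the cities have exponential lengths. So, given the past, points fall in $A_j$ exactly at the rate at which $\Lambda_j$ grows. Let $T_j$ be the time of the first point in $A_j$, and let $M_j$ be the process

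$$\mathbf 1[T_j>u]\,e^{\Lambda_j(u)-\theta_j}$$

stopped at $\sigma_j$. The set $A_j$ is fixed in advance, so $M_j$ is adapted and $\sigma_j$ is a stopping time. The relative growth rate of $M_j$ equals the rate at which it drops to zero. Hence it is a martingale with values in $[0,1]$, the usual exponential martingale of a point process [3].

Its final value $N_j$ is determined by time $u_j$, and $E[N_j]=p_j$. If $X_j$ indicates that city $j$ draws, then

$$N_j\le X_j\le N_j+\mathbf 1[\Lambda_j(u_j)<\theta_j].\tag{2}$$

These martingales have finite variation. Therefore $\operatorname{Cov}(N_j,N_k)$ is the expected sum of the products of their simultaneous jumps. Each jumps at most once, by at most 1, and a simultaneous jump requires a point in $A_j\cap A_k$. All points together have intensity at most $F+\sum_l\varphi_l\le2D^2$. Consequently

$$\operatorname{Cov}(N_j,N_k)\le2D^2\mu(A_j\cap A_k).\tag{3}$$

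Now fix $i$. Put $c_j=\varphi_j(A_i)$ for the indices $j$ in (1), and $c_j=0$ otherwise. For every $j$ we have $\sum_k\mu(A_j\cap A_k)\le D$. Also $c_j\le D\eta$ and $\sum_jc_j\le D^2$. By (3),

$$\operatorname{Var}\Big(\sum_jc_jN_j\Big)\le D^2\cdot D\eta\cdot2D^2\cdot D=2D^6\eta.$$

Sample $\xi_j$ also for the cities that do not draw. Each $\xi_j$ is independent of $N_1,\dots,N_j$ and $\xi_1,\dots,\xi_{j-1}$. So the variables $N_j(\xi_j-1)$ are orthogonal, and

$$E\Big[\Big(\sum_jc_jN_j(\xi_j-1)\Big)^2\Big]\le\sum_jc_j^2\le D^3\eta.$$

It follows that $\sum_jc_jN_j\xi_j$ has mean $\sum_jc_jp_j$ and variance at most $6D^6\eta$.

By (2), $\Lambda_i(u_i)\ge F+\sum_jc_jN_j\xi_j$. Condition (1) and Chebyshev's inequality now give $P(\Lambda_i(u_i)<\theta_i)\le6D^6\eta/\varepsilon^2$. Using (2) again,

$$E[X_i]\le p_i+6D^6\eta/\varepsilon^2.$$

The drawn points have intensity $\sum_iE[X_i]\varphi_i$, and $\sum_i\varphi_i\le D^2$. ∎

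### 3.1 Matching the lower bound

**Theorem 5.** *For every $\eta\in(0,1]$ there is an online rounding with the following property. On each instance of rank $r$ with $\rho_{ij}\le\eta$ for all $i\ne j$,*

$$P(s\text{ is open})\le\big(g_{|C_s|}+O(r^8\eta^{1/3})\big)\,y_s\qquad\text{for every hub }s.$$

*Proof.* Let $a_i(\omega)$ count the cities $j<i$ with $\omega\in A_j$. Run the exposure procedure with $F=\eta^{1/3}$ and

$$p_i=\int_{A_i}e^{-g_{a_i(\omega)}}d\mu(\omega),\qquad\varphi_i(\omega)=e^{-g_{a_i(\omega)}}/p_i\quad(\omega\in A_i).$$

The recursion for $g$ gives $\sum_{j<i}p_j\varphi_j(\omega)=g_{a_i(\omega)}$. By Jensen's inequality,

$$\sum_{j<i}p_j\varphi_j(A_i)=\int_{A_i}g_{a_i(\omega)}\,d\mu(\omega)\ge-\ln p_i.$$

So (1) holds with $\varepsilon=F$. Lemma 1 gives $\varphi_i\le e^{g_{r-1}}\le2r$, and we may take $D=2r$ in Lemma 4. On hub $s$, the total intensity is at most $\eta^{1/3}+g_{|C_s|}+6(2r)^8\eta^{1/3}$. ∎

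By Theorems 2 and 5, for each fixed $r$ the optimal online ratio tends to exactly $g_r$ as $\eta\to0$. For comparison, Kahn [11] shows that unit-cost fractional covers can be rounded offline with ratio tending to 1 in the same limit.

## 4. Rounding general instances

We now remove the assumption on overlaps. Here $\log^*$ denotes the iterated logarithm.

**Theorem 6.** *For every $r\ge3$ there are an online rounding and a number $\varepsilon_r=O((\log^*r)^{-1/8})$ such that, on every instance of rank $r$ and for all $s,i,j$:*

1. *hub $s$ is open with probability at most $(\ln r+\varepsilon_r)\,y_s$;*
2. *city $i$ is assigned to $s$ with probability at most $(1+\varepsilon_r)\,x_{i,s}$;*
3. *cities $i$ and $j$ receive different hubs with probability at most $(1+\varepsilon_r)\|x_i-x_j\|_1$.*

The algorithm first runs a Poisson process until each point of $\Omega$ lies in at most $R$ uncovered cities on average. Uncovered cities that have few strongly overlapping neighbors, and that mostly avoid overloaded points, go to the exposure procedure. The rest go to a backup rounding. We will show that the backup is cheap when $R$ is chosen at random from a rapidly decreasing sequence.

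For an integer $K\ge2$, define

$$J=K^7,\qquad R_J=K^3,\qquad R_{h-1}=\big\lceil R_h\exp(R_h^{17})\big\rceil\quad(1\le h\le J).$$

Take the largest $K$ for which $R_0\le r$. Since $\log^*R_0=O(K^7)$, we have $K=\Omega((\log^*r)^{1/7})$. For the finitely many $r$ with no such $K$, the geometric rounding satisfies the theorem. Put $L=\ln(1+K^3)$.

**Algorithm: The online rounding for rank $r$.**

1. *Thin.* Choose $h$ uniformly from $\{1,\dots,J\}$ and set
$$R=R_h,\qquad\eta=R^{-17},\qquad\tau=\ln\frac rR,\qquad F=\ln\frac RK+\frac{5+L}K.$$
Run a Poisson process on $\Omega$ for time $\tau$, and list its points in order of time. City $i$ *survives* if $A_i$ contains none of them. Start one exposure procedure, with parameter $F$, on $\Omega'=\Omega\times\{0,\dots,r\}$. Steps 2–4 are applied to each survivor as it arrives.

2. *Classify.* Let $a_i(\omega)$ count the earlier survivors $j$ with $\omega\in A_j$. Let $B_i$ consist of those $\omega\in A_i$ for which $a_i(\omega)\ge K^2R$, or for which more than $R/K^2$ of these survivors have $\rho_{ij}>\eta$. Call $i$ *regular* if $\mu(B_i)\le1/K$. Put
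$$G_i=A_i\setminus B_i,\qquad A_i'=\{(\omega,\lfloor a_i(\omega)/R^2\rfloor):\omega\in A_i\}.$$
Append to the list the initial points in $A_i'$ that are not yet listed. Points of $\Omega'$ are always projected to $\Omega$ when listed.

3. *Regular cities.* Let $b_i(\omega)$ count the earlier regular cities $j$ with $\omega\in G_j$. Put $\ell(b)=\ln(1+bK/R)$ and $\delta(b)=\ell(b+1)-\ell(b)$. If $i$ is regular, give $A_i'$ to the exposure procedure with
$$p_i=\int_{G_i}\delta(b_i(\omega))\,d\mu(\omega),\qquad\varphi_i(\omega,0)=\delta(b_i(\omega))/p_i\quad(\omega\in G_i),$$
and $\varphi_i=0$ elsewhere. Append its drawn point, if any.

4. *Backup.* Suppose that $i$ is not regular and $A_i'$ contains no initial point. Append the earliest point in $B_i$ of a further independent Poisson process on $\Omega$. All cities share this process.

5. *Assign.* Assign each city $i$, surviving or not, to the hub of the first listed point in $A_i$.

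Since $K^2R\le R^2$, we have $G_i\times\{0\}\subseteq A_i'$, so step 3 is valid. Every city has a listed point when it reaches step 5.

All sets above are finite unions of intervals whose endpoints are among $0$ and the $x_{j,s}$. The Poisson processes can be sampled as they are needed. The expected running time is therefore polynomial, counting real arithmetic, logarithms and random samples at unit cost.

For $\omega\in\Omega$, define

$$Y(\omega)=\frac{|\{\text{survivors }i:\omega\in A_i\}|}R,\qquad Z(\omega)=\frac{|\{\text{survivors }i:\omega\in B_i\}|}R.$$

Both are determined by $h$ and the Poisson process on $\Omega$ in step 1. We call these two random choices *the thinning*. Given $h$, each city survives with probability $R/r$, so $E[Y(\omega)\mid h]\le1$.

**Lemma 7.** *Conditioned on the thinning, the appended points have intensity at most*

$$I=F\Big(1+\frac YR\Big)+\ln(1+KY)+\frac6K+2K\ln(1+KZ).$$

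*Proof.* After conditioning, all inputs to the exposure procedure are fixed. We bound the three kinds of appended points in turn.

*Initial points.* The sets $A_i'$ use at most $1+Y(\omega)/R$ copies of $\omega$. Each copy has intensity $F$.

*Drawn points.* We apply Lemma 4 with $D=R^2$ and $\varepsilon=1/K$. Every point of $\Omega'$ lies in at most $R^2$ of the sets $A_i'$, and $F\le R^2$. Moreover,

$$\frac KR\ \ge\ \delta(b)\ \ge\ \frac1{b+1+R/K}\ \ge\ \frac KR\cdot\frac{e^{-\ell(b)}}{1+K/R}.\tag{4}$$

Let $i$ be regular. Then $\mu(G_i)\ge1-1/K\ge1/2$, and $b_i<K^2R$ on $G_i$. So $p_i\ge1/(4K^2R)$ and $\varphi_i\le4K^3\le R^2$.

It remains to check (1). Let $\bar\ell\le L$ be the average of $\ell(b_i)$ over $G_i$. By (4) and Jensen's inequality,

$$\theta_i\le\ln\frac RK+\bar\ell+\frac KR-\ln\mu(G_i)\le\ln\frac RK+\bar\ell+\frac3K.$$

For $\omega\in G_i$, the sum of $p_j\varphi_j(\omega,0)$ over the earlier regular cities is $\ell(b_i(\omega))$. Those with $\rho_{ij}>\eta$ contribute at most $(R/K^2)(K/R)=1/K$. All the others satisfy $\mu(A_i'\cap A_j')\le\rho_{ij}\le\eta$. Hence the sum in (1) is at least

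$$\mu(G_i)\,\bar\ell-\frac1K\ \ge\ \bar\ell-\frac{L+1}K.$$

Our choice of $F$ now gives (1). By Lemma 4, the drawn points have intensity at most

$$\ell(RY)+6R^{16}\eta K^2\le\ln(1+KY)+6/K.$$

*Backup points.* Condition also on the initial points. Let $\nu$ be the number of cities that use the backup and have $\omega\in B_i$. A point at $\omega$ with time $u$ is selected only if one of these $\nu$ sets has no earlier point. Each of them has measure greater than $1/K$. So the intensity at $\omega$ is zero if $\nu=0$, and otherwise is at most

$$\int_0^\infty\min\{1,\nu e^{-u/K}\}\,du=K(1+\ln\nu)\le2K\ln(1+\nu).$$

Averaging over the initial points gives $E[\nu]\le RZe^{-F}\le KZ$. Jensen's inequality completes the proof. ∎

The next lemma is the reason for choosing the scale at random.

**Lemma 8.** *For every $\omega\in\Omega$, we have $E[\ln(1+KZ(\omega))]\le(2+L)/K^2$.*

Its proof is in the Appendix. With both lemmas in hand, the theorem follows quickly.

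*Proof of Theorem 6.* For every $h$ we have $\tau+F=\ln(r/K)+(5+L)/K$ and $F/R=O(1/K)$. Jensen's inequality gives $E[\ln(1+KY)]\le\ln(1+K)$. By Lemmas 7 and 8, the whole list has intensity at most

$$\ln\frac rK+\ln(1+K)+O\Big(\frac LK\Big)=\ln r+O\Big(\frac{\ln K}K\Big).$$

This proves the first claim.

For the other claims, note that $Z\le Y\le r/R$ and $K\le R\le(\ln r)^{1/17}$. So every outcome of the thinning satisfies

$$\frac Rr\,I\ \le\ \frac FR+O\Big(\frac{RK\ln r}r\Big)=O(1/K).$$

Consequently, for every city $i$ and every fixed measurable $B\subseteq\Omega$,

$$P(i\text{ survives and an appended point lies in }B)=O(\mu(B)/K).\tag{5}$$

If $i$ does not survive, its point is uniform in $A_i$. Together with (5) for $B=\{s\}\times(0,x_{i,s}]$, this proves the second claim.

The list grows only at its end, so each city uses the first point of the final list that lies in its set. Cities $i$ and $j$ can therefore be separated only if the first listed point in $A_i\cup A_j$ lies in $A_i\triangle A_j$. This happens with a point of the thinning with probability at most $\mu(A_i\triangle A_j)/\mu(A_i\cup A_j)\le\|x_i-x_j\|_1$. If it happens with an appended point, then $i$ survives, and (5) applies with $B=A_i\triangle A_j$. This proves the third claim. ∎

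### 4.1 Consequences for location and covering problems

Lemma 1 and Theorems 2 and 6 answer the question of the introduction.

**Corollary 9.** *As $r\to\infty$, the optimal opening ratio of online roundings on instances of rank $r$ is $\ln r+o(1)=H_r-\gamma+o(1)$.*

The relaxation of hub location with uniform interhub distances in [8] has three kinds of terms. They are nonnegative multiples of $y_s$, of $x_{i,s}$ and of $\frac12\|x_i-x_j\|_1$. The roundings lose the following factors on them.

| | Opening | Connection | Interhub |
|---|---|---|---|
| Geometric rounding | $H_r$ | $1$ | $2$ |
| Theorem 6 | $\ln r+o(1)$ | $1+o(1)$ | $2+o(1)$ |

Hence a fractional solution of rank $r$ to this problem, to the non-metric UFLP or to weighted set cover can be rounded online at expected cost at most $\ln r+o(1)$ times its own. Theorem 2 shows that this is best possible up to the $o(1)$ term, already for set cover with unit costs.

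## 5. Concluding Remarks

The logarithm stated in Theorem 8 of [8] is the asymptotic limit of online rounding. No online rounding attains it, a rounding with memory approaches it, and every memoryless rounding stays at least $\gamma$ above it. Our lower bound does not apply offline, and we make no claim about the offline optimum.

The error term in Theorem 6 decays extremely slowly, so our bound for arbitrary overlaps improves on $H_r$ only for very large $r$. We do not know whether $g_r$ is the exact optimum for every $r$ on all instances. For $r=2$ this asks for the ratio $1+1/e$. The algorithm of Section 4 also needs $r$ in advance. It remains open whether one online rounding can give every hub the ratio $\ln|C_s|+o(1)$ without this knowledge.

## APPENDIX

### Proof of Lemma 8

Strongly overlapping survivors make the normalized number of survivors fluctuate. The total fluctuation of a bounded martingale is limited, so such survivors can be common at only a few scales.

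Fix $\omega$. All sums below run over the at most $r$ cities whose sets contain $\omega$. Run the Poisson process of the thinning for all times $u\ge0$, independently of $h$. Put

$$m_i(u)=\frac{e^u}r\,\mathbf 1[A_i\text{ has no point by time }u],\qquad W(u)=\sum_im_i(u).$$

Then $W$ is a nonnegative martingale with $W(0)\le1$ and no upward jumps. Write $\tau_h=\ln(r/R_h)$ and $\eta_h=R_h^{-17}$. We have $\tau_0\ge0$ and $\tau_h-\tau_{h-1}\ge1/\eta_h$. When scale $h$ is chosen, $Y(\omega)=W(\tau_h)$.

Let $\sigma$ be the first time at which $W=K^2$, and define

$$q_{ij}(u)=E\big[m_i(u)m_j(u)\mathbf 1[\sigma>u]\big].$$

Since $\mu(A_i\cup A_j)=2-\rho_{ij}$, the process $e^{-\rho_{ij}u}m_i(u)m_j(u)$ is a martingale. This has two consequences.

First, $W(u)^2-\sum_{i,j}\rho_{ij}\int_0^um_i(v)m_j(v)\,dv$ is a martingale. Stopping it at $\sigma\wedge\tau_J$ gives

$$\sum_{i,j}\rho_{ij}\int_0^{\tau_J}q_{ij}(u)\,du\ \le\ E[W(\sigma\wedge\tau_J)^2]\ \le\ K^2E[W(\sigma\wedge\tau_J)]\ \le\ K^2.\tag{6}$$

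Second, for $v\le u$ the event $\sigma>u$ implies $\sigma>v$, so $q_{ij}(u)\le e^{\rho_{ij}(u-v)}q_{ij}(v)$. If $\rho_{ij}>\eta_h$, it follows that

$$\rho_{ij}\int_{\tau_{h-1}}^{\tau_h}q_{ij}(v)\,dv\ \ge\ (1-e^{-1})\,q_{ij}(\tau_h)\ \ge\ \tfrac12\,q_{ij}(\tau_h).\tag{7}$$

Define

$$S_h=\sum_{i,j:\ \rho_{ij}>\eta_h}m_i(\tau_h)m_j(\tau_h).$$

The intervals $(\tau_{h-1},\tau_h)$ are disjoint, so (6) and (7) yield

$$\sum_{h=1}^JE\big[S_h\mathbf 1[\sigma>\tau_h]\big]\le2K^2.\tag{8}$$

We now split the expectation in the lemma into two cases.

Suppose that $\sigma>\tau_h$. Then fewer than $K^2R$ survivors contain $\omega$. So each survivor $i$ with $\omega\in B_i$ has more than $R/K^2$ surviving partners $j$ with $\omega\in A_j$ and $\rho_{ij}>\eta_h$. Counting these pairs gives $RZ\cdot R/K^2\le R^2S_h$, and hence $\ln(1+KZ)\le K^3S_h$. By (8) and the uniform choice of $h$, this case contributes at most $2K^5/J=2/K^2$.

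Suppose instead that $\sigma\le\tau_h$. For each $h$ this has probability at most $1/K^2$, by optional stopping. Given the history up to $\sigma$, the mean of $W(\tau_h)$ is $K^2$. Since $Z\le W(\tau_h)$, Jensen's inequality bounds the conditional mean of $\ln(1+KZ)$ by $\ln(1+K^3)=L$. This case contributes at most $L/K^2$, and the lemma follows. ∎
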